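\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{When Is the Cyclic Reference Optimal for DNA Synthesis? A Fourier Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In array-based DNA synthesis, a batch of strands is printed along a common reference, whose length is the cost. The cyclic reference $\overline{\mathsf{ACGT}}$ is known to be asymptotically optimal for uniformly random strands and for maximum-entropy strands with bounded homopolymer runs. Both proofs use the fact that repeating a nucleotide is no more likely than any other continuation.

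We ask which homopolymer statistics make the cyclic reference optimal. In our model, run lengths are i.i.d.\ with a law $p$ having an exponential tail, each run is followed by a uniformly chosen different letter, the batch size grows subexponentially, and optimality is to first order in the strand length. We prove that the cyclic reference is optimal over every alphabet if and only if $\sum_\ell p_\ell\sin((2\ell-1)x)\geq0$ on $[0,\pi]$. In particular, it is optimal for every symmetric Markov source, however likely repetitions are. With at least three letters, it is also optimal for maximum-entropy strands under any constraint on run lengths that permits length one. For general $p$, we determine the optimal cost asymptotically in the alphabet size. A reference of the form $\overline{\mathsf{A}^L\mathsf{C}^L\mathsf{G}^L\mathsf{T}^L}$, with explicit $L$, is shown to be optimal when run lengths lie between $d$ and $2d$, and, with at least three letters, for maximum-entropy strands whose runs have length at least $d$. The main tool is a quadratic conservation law obeyed by every reference. It also gives a square-root lower bound for all reversible Markov sources.
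\end{abstract}

\section{Introduction}\label{sec:intro}

Synthetic DNA is a dense and durable storage medium, but writing to it is expensive. In array-based synthesis \cite{KC14}, many strands grow side by side. The machine follows a sequence of nucleotides, called the \emph{reference}, and in each cycle it attaches the current nucleotide to any chosen subset of the strands. A batch can be printed precisely when each of its strands is a subsequence of the reference. The least number of cycles, called the \emph{cost} of the batch, is therefore the length of a shortest common supersequence.

Stored strands look random, except that the encoder shapes their \emph{homopolymer runs}, since long runs are hard to sequence \cite{Ross13}. Elishco and Huleihel \cite{EH22} modeled this by drawing the strands from the entropy-maximizing measure of the system in which runs have length at most $k$. They showed that the cyclic reference $\overline{\mathsf{ACGT}}$ is asymptotically optimal for every $k$.\footnote{We write $\overline{w}$ for the infinite word $www\cdots$.} Their explanation is local. The cyclic reference makes a strand wait longest for the nucleotide it has just received, and under their measure a repetition is the least likely continuation.

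This suggests that the cyclic reference should give way to something like $\overline{\mathsf{AACCGGTT}}$ once repetitions become likely. We ask whether this is so. \emph{Which statistics of the runs make the cyclic reference optimal, and what replaces it when it is not?} The likelihood of a repetition turns out not to decide the matter. The cyclic reference is still optimal for a symmetric Markov source that repeats its last symbol with probability $0.99$. It is not optimal when runs have length one or two with probabilities $0.49$ and $0.51$.

\subsection{Main Conceptual and Technical Contributions}

We consider strands over $r$ letters whose run lengths are i.i.d.\ copies of a variable $\ell$ with an exponential tail, each run being followed by a uniformly chosen different letter. The batch size tends to infinity subexponentially, and costs are compared to first order in the strand length. The model contains that of \cite{EH22}.

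Our main result is that the cyclic reference is optimal for all $r$ if and only if the function $K(j)=\pr(\ell>|j|)$ is positive definite on $\Z$. If it is not, the cyclic reference wastes a linear number of cycles for all large $r$. This follows from a formula for the cost. We show that the optimal number of cycles per run lies between $r\eta/2$ and $r\eta/2+O(\sqrt r)$, where $\eta$ is the ground-state energy of nonnegative masses on $\Z$ that interact through $K$. We then find the ground state for two families of sources with a \emph{minimum} run length. There the lower bound is attained, and we obtain optimal references for the quaternary alphabet itself.

Earlier lower bounds show that the printing time under any reference stochastically dominates that under the cyclic one. This is false when repetitions are likely (Remark~\ref{rem:dom}). We instead prove that a quadratic form in the probabilities with which runs start in the various cycles equals twice the expected number of runs printed, up to a bounded error, \emph{whatever the reference is}. This conservation law needs only that the letters of successive runs form a reversible chain. It therefore also applies to sources with biased letters.

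\subsection{Related Work}

The closest work is \cite{EH22}. Before it, Jiang and Li \cite{JL95} found the leading term of the cost of uniformly random strings. Makarychev, R\'acz, Rashtchian and Yekhanin \cite{MRRY} sharpened this and treated strands without repetitions, and we use their union bound over references. The cyclic word also has the largest number of subsequences \cite{HR00}, a fact that underlies coding for synthesis \cite{Lenz20,LMRS,LYG26}. Other machine models are studied in \cite{MGY25,MGY26}. We know of no earlier optimality result for shortest common supersequences of a source that favors repetitions.

Our lower bound resembles the square-root rule of broadcast scheduling \cite{AW85}, where dependent requests \cite{BNS03} and split items \cite{FB99} have also been considered. The conservation law is similar in spirit to the pseudo-conservation laws of polling systems \cite{BG87}.

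The variational problem that we reach is familiar in statistical mechanics. Particles with a bounded repulsion spread uniformly at high density when its Fourier transform is positive, and fail to do so when the transform takes negative values \cite{Likos01,SutoHD}. Equally spaced clusters are known to be ground states for certain potentials on the real line \cite{Suto1D,Edwin24}. That dichotomy is not ours; our contribution is that it governs synthesis. In computing ground states we borrow the merging argument of Motzkin and Straus \cite{MS65}, and a decomposition suggested by reflection methods for exponential interactions \cite{GLL06}.

\subsection{Organization}

Section~\ref{sec:setup} describes the model and states the results. Section~\ref{sec:proof1} proves the criterion and the cost formula. Section~\ref{sec:proof2} treats sources with a minimum run length, and Section~\ref{sec:concl} lists open questions.

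\section{Setup and Problem Statement}\label{sec:setup}

Let $\Sigma=[r]=\{0,\dots,r-1\}$ with $r\geq2$. A \emph{run} of a word is a maximal block of equal letters.

\begin{definition}[Cost]
For a batch $\cS$ of words and a reference $\sR\in\Sigma^{\mathbb N}$, let $\cost_{\sR}(\cS)$ be the length of the shortest prefix of $\sR$ that contains every word of $\cS$ as a subsequence. Let $\cost(\cS)=\min_{\sR}\cost_{\sR}(\cS)$.
\end{definition}

For $L\geq1$, the \emph{block reference} is $\sR_L=\overline{0^L1^L\cdots(r-1)^L}$. The \emph{cyclic reference} is $\sR_1$.

\subsection{Run Sources}

A \emph{run-length law} is a probability distribution $p$ on $\{1,2,\dots\}$ whose tail decays at least exponentially.

\begin{definition}[Run source]
Let $Q$ be an irreducible stochastic matrix on $\Sigma$ with zero diagonal, reversible with respect to its stationary distribution $\pi$. Let $p^a$, $a\in\Sigma$, be run-length laws. The \emph{run source} with these parameters emits $A_1^{\ell_1}A_2^{\ell_2}\cdots$, where $(A_i)$ is a Markov chain with matrix $Q$ and, given the letters, the $\ell_i$ are independent with laws $p^{A_i}$. The source is \emph{symmetric with law $p$} if $Q(a,b)=1/(r-1)$ for $a\neq b$ and $p^a=p$ for all $a$.
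\end{definition}

We allow the first run $(A_1,\ell_1)$ to have any law with an exponential tail, so that stationary sources are included. The output is a \emph{fresh $a$-strand} if $A_1=a$ and $\ell_1\sim p^a$. The mean run length is $\bar\ell=\sum_a\pi_a\sum_\ell \ell\, p^a_\ell$.

\subsection{Constrained Systems as Run Sources}

Let $\Lambda$ be a nonempty set of positive integers, and consider the system in which every run length must belong to $\Lambda$. Let $\lambda\geq1$ solve $(r-1)\sum_{\ell\in\Lambda}\lambda^{-\ell}=1$. We write $\mu_\Lambda$ for the stationary symmetric source with law
\begin{equation}\label{eq:parry}
p_\ell=(r-1)\lambda^{-\ell},\qquad \ell\in\Lambda .
\end{equation}
This is the entropy-maximizing measure of the system (see \cite{ZW88,MRS}); our proofs use only \eqref{eq:parry}. For $\Lambda=\{1,\dots,k\}$ it is the measure of \cite{EH22}. Indeed, the transition probabilities there are $\phi_j/(\lambda\phi_i)$, where the Perron eigenvector $\phi$ depends only on the length of the current run. They telescope to $\lambda^{-\ell}$ from the start of one run to the start of the next.

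\subsection{Problem Statement and Main Results}

Throughout, the source is fixed and $\cS$ consists of $M$ independent strands, each being the first $n$ symbols of an output. We let $n\to\infty$ and assume that
\begin{equation}\label{eq:regime}
M\to\infty,\qquad \log M=o(n).
\end{equation}
A reference $\sR$ is \emph{optimal} if $\cost_{\sR}(\cS)/\cost(\cS)\to1$ in probability whenever \eqref{eq:regime} holds.

\begin{lemma}\label{lem:limit}
For every run source there is a constant $\gamma\in[1,\infty)$ such that, under \eqref{eq:regime}, $\cost(\cS)/n\to\gamma/\bar\ell$ in probability.
\end{lemma}

Thus $\gamma$ is the optimal number of cycles per run. Our main result is the following.

\begin{theorem}[Fourier criterion]\label{th:main}
For symmetric sources with a fixed run-length law $p$, the following are equivalent.
\begin{enumerate}
\item The cyclic reference is optimal for every $r\geq2$.
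\item The cyclic reference is optimal for infinitely many $r$.
\item $\sum_{\ell\geq1}p_\ell\sin((2\ell-1)x)\geq0$ for all $x\in[0,\pi]$.
\end{enumerate}
When these hold, $\cost(\cS)/n\to r\big(1-\frac1{2\bar\ell}\big)$ in probability.
\end{theorem}

\begin{corollary}\label{cor:main}
The cyclic reference is optimal in each of the following cases.
\begin{enumerate}
\item The source is symmetric, $r\geq2$, and $p_1\geq p_2\geq\cdots$.
\item The source is $\mu_\Lambda$, where $r\geq3$ and $\Lambda$ is any set containing $1$.
\end{enumerate}
\end{corollary}

The first case contains the result of \cite{EH22}. It also contains the Markov source that repeats its last letter with any probability $s<1$ and otherwise picks another letter uniformly. That source costs $r(1+s)/2$ cycles per symbol. The second case is false for $r=2$ (Example~\ref{ex:binary}).

\begin{remark}\label{rem:dom}
For the stationary Markov source just described, the reference $\overline{0}$ prints a strand in $n$ cycles with probability $s^{n-1}/r$. The cyclic reference does so with probability $(\frac{1-s}{r-1})^{n-1}/r$, which is smaller if $s>1/r$ and $n\geq2$. Hence stochastic domination cannot prove Corollary~\ref{cor:main}.
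\end{remark}

To describe the cost of a general law $p$, let $\ell\sim p$ and put
\[
K(j)=\pr(\ell>|j|),\qquad j\in\Z .
\]
Call $f:\Z\to[0,\infty)$ a \emph{profile} if it is periodic with mean one. If its period is $P$, define
\[
\cE(f)=\frac1P\sum_{i=1}^P\sum_{j\in\Z}K(i-j)f_if_j,\qquad \eta(p)=\inf_{f}\cE(f),
\]
where the infimum is over all profiles. Since $K(0)=1$ and $K\geq0$, we have $\eta(p)\geq1$. The profile with mass $L$ at each multiple of $L$ has energy
\[
E_L=L\sum_{j\in\Z}K(jL)=L\big(2\,\E\lceil\ell/L\rceil-1\big).
\]
In particular, $E_1=2\bar\ell-1$ and $E_L\geq L$.

\begin{theorem}[Cost formula]\label{th:cost}
Every run source satisfies
\begin{equation}\label{eq:sqrt}
\gamma\geq\frac12\Big(\sum_{a\in\Sigma}\sqrt{\pi_a\,\eta(p^a)}\Big)^2 .
\end{equation}
For the symmetric source with law $p$,
\begin{equation}\label{eq:two}
\frac r2\,\eta(p)\leq\gamma\leq\frac r2\,\eta(p)+O(\sqrt r),
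\end{equation}
where the implied constant depends only on $p$.
\end{theorem}

\begin{corollary}\label{cor:markov}
Let the strands come from an irreducible reversible Markov chain on $\Sigma$, with stationary distribution $\nu$, that repeats the letter $a$ with probability $s_a$. Then the limit of $\cost(\cS)/n$ is at least $\frac12\big(\sum_a\sqrt{\nu_a(1+s_a)}\big)^2$.
\end{corollary}

For instance, i.i.d.\ nucleotides with probabilities $0.3,0.2,0.2,0.3$ need at least $2.483$ cycles per symbol, and the cyclic reference uses $2.52$. Our last theorem concerns sources in which short runs are forbidden.

\begin{theorem}[Block references]\label{th:block}
Let $d\geq1$, and let $L$ minimize $E_L$.
\begin{enumerate}
\item If $p$ is supported on $\{d,\dots,2d\}$, then $\sR_L$ is optimal for the symmetric source with law $p$, for every $r\geq2$.
\item If $\Lambda=\{d,d+1,\dots\}$ and $r\geq3$, then $\sR_L$ is optimal for $\mu_\Lambda$.
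\item If $\Lambda=\{\ell:d\leq\ell\leq k\}$ with $d\leq k\leq\infty$, and $r\geq2$, then the cyclic reference is optimal for $\mu_\Lambda$ if and only if $d=1$.
\end{enumerate}
In the first two cases, $\gamma=rE_L/2$.
\end{theorem}

\begin{example}
For $r=4$ and $\Lambda=\{d,d+1,\dots\}$, the costs per symbol are as follows.
\[
\begin{array}{c|c|c|c}
d&\text{optimal reference}&\text{optimal cost}&\text{cost of }\overline{\mathsf{ACGT}}\\\hline
2&\overline{\mathsf{A^2C^2G^2T^2}}&2.99&3.28\\
3&\overline{\mathsf{A^4C^4G^4T^4}}&3.13&3.52\\
4&\overline{\mathsf{A^6C^6G^6T^6}}&3.18&3.64
\end{array}
\]
\end{example}

The upper limit $2d$ in the first part cannot be replaced by $2d+1$ (Example~\ref{ex:25}).

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

We first reduce the cost of a batch to the expected progress of one strand. We then show that Theorem~\ref{th:main} and the two corollaries follow from Theorem~\ref{th:cost}. The last two subsections prove Theorem~\ref{th:cost}.

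We use Chernoff's bound in the following standard form (see \cite{DZ}). Suppose that, given a finite irreducible Markov chain, the variables $X_i$ are independent with exponential tails, and the law of $X_i$ depends only on the $i$th state. Then $X_1+\dots+X_u$ deviates from $u$ times the stationary mean by more than $\epsilon u$ with probability $e^{-\Omega(u)}$. Strands are printed greedily unless we say otherwise. Any other way of printing gives an upper bound on the time.

\subsection{From a Batch to a Single Strand}

For a finite word $R$, let $N(R)$ be the number of runs of an infinite strand whose first symbol is printed by $R$. Let $h(T)$ be the maximum of $\E N(R)$ over all $R\in\Sigma^T$ and all fresh strands. We prove Lemma~\ref{lem:limit} together with the next statement.

\begin{lemma}\label{lem:h}
We have $1/\gamma=\lim_T h(T)/T$. Moreover, if some reference prints the first $u$ runs of a fresh strand in expected time at most $(\beta+o(1))u$, then $\gamma\leq\beta$.
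\end{lemma}

\begin{IEEEproof}[Proof of Lemmas~\ref{lem:limit} and~\ref{lem:h}]
The event $\{N(R)=j\}$ is determined by the first $j$ runs and the letter $A_{j+1}$. Given these data, the runs $j+1,j+2,\dots$ form a fresh strand. The part of that strand printed by $RR'$ is a subsequence of $R'$. Therefore
\begin{equation}\label{eq:fresh}
\E\big[N(RR')-N(R)\,\big|\,N(R),A_1,\ell_1,\dots,\ell_{N(R)},A_{N(R)+1}\big]\leq h(|R'|).
\end{equation}
So $h$ is subadditive, and $\rho=\lim h(T)/T=\inf h(T)/T$ exists. We have $0<\rho\leq1$, because $\sR_1$ prints a run of length $\ell$ within $r\ell$ cycles. Put $\gamma=1/\rho$.

Fix a small $\epsilon>0$ and let $u_\pm=\lfloor(1\pm\epsilon)n/\bar\ell\rfloor$. With probability $1-e^{-\Omega(n)}$, a strand contains its runs $2,\dots,u_-+1$ in full and meets at most $u_+$ runs. By \eqref{eq:regime}, this holds for the whole batch with probability $1-o(1)$.

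\emph{Lower bound.} Choose $B$ with $h(B)\leq(\rho+\epsilon)B$, and cut a word $R\in\Sigma^{JB}$ into $J$ pieces of length $B$. The increments of $N$ over the pieces lie in $[0,B]$ and obey \eqref{eq:fresh}. For a fresh strand, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\pr\big(N(R)\geq(\rho+2\epsilon)JB\big)\leq e^{-2\epsilon^2J}.
\end{equation}
Hence every reference needs expected time at least $(1-o(1))u/(\rho+2\epsilon)$ to print $u$ runs, which proves the second claim of Lemma~\ref{lem:h}. Now take $J=\lfloor u_-/((\rho+2\epsilon)B)\rfloor$ and delete the first run of each strand. The probability that some word of length $JB$ starts $u_-$ runs in all $M$ strands is at most $r^{JB}e^{-2\epsilon^2JM}$, which tends to zero. Thus $\cost(\cS)>JB$ with probability $1-o(1)$.

\emph{Upper bound.} Fix a large $T$, and a word $W\in\Sigma^T$ and a letter $a$ that attain $h(T)\geq\rho T$. Let $J=\lceil\sqrt T\rceil$ and $Z=(01\cdots(r-1))^J$. We print along $\overline{WZ}$ in stages. A stage begins at a copy of $W$, with a fresh $a$-strand left to print. We use $W$ greedily, starting $N$ runs. Let $N'$ be the least index with $N'\geq\max(N,1)$ and $A_{N'+1}=a$. We finish the runs $1,\dots,N'$ using only copies of $Z$, each of which can print any $J$ symbols, and then wait for the next $W$.

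The number $Y$ of symbols printed in copies of $Z$ is at most $\max_{i\leq T}\ell_i+\sum_{N<i\leq N'}\ell_i$, so $\E Y=O(\log T)$. A stage lasts at most $(T+rJ)(1+Y/J)$ cycles, which has mean $(1+o(1))T$ as $T\to\infty$. It prints at least $\rho T$ runs on average. The stages are i.i.d.\ with exponential tails, and the delay before the first stage also has an exponential tail. So, for large $T$, a strand's first $u_+$ runs are printed within $(\gamma+\epsilon)u_+$ cycles with probability $1-e^{-\Omega(n)}$. A union bound over the batch, followed by $\epsilon\to0$, completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:blockcost}
For a symmetric source, $\cost_{\sR_L}(\cS)/n\to rE_L/(2\bar\ell)$ in probability. Hence $\gamma\leq rE_L/2$, with equality if and only if $\sR_L$ is optimal.
\end{lemma}

\begin{IEEEproof}
Each run starts at the beginning of a block of its letter and uses $\lceil\ell/L\rceil$ such blocks. The next run starts $U$ blocks after the last of them, where $U$ is uniform on $\{1,\dots,r-1\}$. Apart from the first run, the times between starts are thus i.i.d.\ copies of $L\big(r(\lceil\ell/L\rceil-1)+U\big)$, whose mean is $rE_L/2$. Apply Chernoff's bound and a union bound over the batch.
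\end{IEEEproof}

\subsection{The Cost Formula Implies Theorem~\ref{th:main}}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Summing Dirichlet kernels gives
\[
\widehat K(\theta)=\sum_{j\in\Z}K(j)e^{\mathrm{i}j\theta}=\sum_{\ell}p_\ell\,\frac{\sin((2\ell-1)\theta/2)}{\sin(\theta/2)},\qquad \widehat K(0)=E_1 .
\]
So the third condition says that $\widehat K\geq0$. For a profile $f$ of period $P$, let $\hat f_m=\frac1P\sum_{j=1}^Pf_je^{-2\pi\mathrm{i}jm/P}$. Then $\hat f_0=1$ and
\[
\cE(f)=E_1+\sum_{m=1}^{P-1}\widehat K(2\pi m/P)\,|\hat f_m|^2 .
\]
If $\widehat K\geq0$, it follows that $\eta(p)=E_1$. By \eqref{eq:two} and Lemma~\ref{lem:blockcost}, $\sR_1$ is then optimal for every $r$, with the stated cost.

Otherwise, by continuity and evenness, $\widehat K(\theta)<0$ for some rational multiple $\theta\in(0,\pi)$ of $\pi$. The profile $f_j=1+\cos(j\theta)$ has energy $E_1+\widehat K(\theta)/2<E_1$. By \eqref{eq:two}, $\gamma<rE_1/2$ for all large $r$, so $\sR_1$ is optimal for only finitely many $r$.
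\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
A nonincreasing law is a mixture of uniform laws on sets $\{1,\dots,k\}$. The first part thus follows from Fej\'er's identity $\sum_{\ell=1}^k\sin((2\ell-1)x)=\sin^2(kx)/\sin x$.

For the second part, $p_1=(r-1)/\lambda\leq1$ gives $\lambda\geq2$, so $p_{m+1}\leq2^{-m}p_1$. Let $D_m=\sin((2m+1)x)/\sin x$ and $D_m^-=\max(-D_m,0)$. By the symmetry $x\mapsto\pi-x$, it suffices to prove
\[
\sum_{m\geq1}2^{-m}D_m^-\leq1\qquad\text{for }0<x\leq\pi/2 .
\]
Suppose that $x\leq\pi/6$. Then $D_1,D_2\geq0$. If $D_m<0$, then $x>\pi/(2m+1)$, and so $\sin x\geq3x/\pi>3/(2m+1)$. The sum is therefore at most $\frac13\sum_{m\geq3}(2m+1)2^{-m}=\frac34$.

Suppose that $x\geq\pi/6$. Then $|D_m|\leq2$, so the terms with $m\geq3$ contribute at most $\frac12$. If $D_1\geq0$, the first two terms also contribute at most $\frac12$. Otherwise $t=-D_1\in(0,1]$ and $D_2=t^2+t-1$, so they contribute at most $\frac t2+\frac{1-t}4\leq\frac12$.
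\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:markov}]
The chain is a run source with $\pi_a=\bar\ell\,\nu_a(1-s_a)$ and geometric laws $p^a$. These laws are nonincreasing, so $\eta(p^a)=E_1=(1+s_a)/(1-s_a)$, as shown above. Substitute in \eqref{eq:sqrt}.
\end{IEEEproof}

\begin{example}[Many optimal references]
Let $p$ be uniform on $\{1,\dots,k\}$, so that $\gamma=rk/2$. Let $W$ be \emph{any} word with $k$ copies of each letter. Along $\overline W$, a run ends at a uniformly random copy of its letter in $W$. The end positions therefore form a chain on $\Z_{rk}$ with a symmetric transition matrix. The steps $t\to t'$ and $t'\to t$ take $rk$ cycles together, so the mean step is $rk/2$. Every such reference is optimal.
\end{example}

\begin{example}[The binary exception]\label{ex:binary}
Let $r=2$ and $\Lambda=\{1,m\}$, and put $\delta=p_m$. By \eqref{eq:parry}, $(1-\delta)^m=\delta$, so $\delta\to0$ and $m\delta\to\infty$ as $m\to\infty$. The cyclic reference uses $E_1=(2+o(1))m\delta$ cycles per run.

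Take $J=\lceil\sqrt{m/\delta}\rceil$, $Z=(01)^J$, and the reference $\overline{0^mZ1^mZ}$. Print long runs in the blocks $0^m,1^m$ and short runs in the copies of $Z$. The number $G$ of short runs between two long ones is geometric with $\E G<1/\delta=o(J)$, and it is even with probability at least $\frac12$. The next long run is printed one block later if $G\leq J$ is even, and at most $2+G/J$ blocks later in any case. Since $J=o(m)$, we use at most $(\frac32+o(1))m$ cycles per long run on average. Thus $\gamma\leq(\frac32+o(1))m\delta$, and the cyclic reference is not optimal for large $m$.
\end{example}

\subsection{Proof of Theorem~\ref{th:cost}: A Conservation Law}

For finitely supported $f$, write $\langle f,Kf\rangle=\sum_{i,j}K(i-j)f_if_j$. Fix a fresh strand and a word $R=R_1\cdots R_T$. Let $P_a$ be the number of occurrences of $a$ in $R$. For $1\leq j\leq P_a$, let $f^a_j$ be the probability that a run starts at the $j$th occurrence of $a$. Put
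\[
F_a=\sum_jf^a_j,\qquad H=\sum_aF_a=\E N(R),
\]
and let $K^a$ be the kernel of $p^a$.

\begin{lemma}[Conservation law]\label{lem:cons}
For every run source and every word $R$,
\begin{equation}\label{eq:cons}
\sum_{a\in\Sigma}\frac{\langle f^a,K^af^a\rangle}{\pi_a}=2H+O(1),\qquad F_a=\pi_aH+O(1),
\end{equation}
where the implied constants depend only on the source.
\end{lemma}

\begin{IEEEproof}
Let the row vector $x_t$ be the distribution of the first unprinted symbol after $t$ cycles. Consider cycle $t$, and let $a=R_t$. A symbol is printed with probability $y_t=x_{t-1}(a)$. Write $y_t=\epsilon_t+z_t$, where $\epsilon_t$ is the probability that a symbol is printed and is the last of its run. Whether the $i$th run ends in cycle $t$ depends only on the first $i$ runs, so on this event the next letter has law $Q(a,\cdot)$. With $\delta_a$ the $a$th unit row vector, we get
\begin{equation}\label{eq:step}
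x_t=x_{t-1}+\epsilon_tv_a,\qquad v_a=Q(a,\cdot)-\delta_a .
\end{equation}

Let $D=\operatorname{diag}(\pi)$, and let $\1$ be the all-one column. The fundamental matrix $Z=(I-Q+\1\pi)^{-1}$ exists by irreducibility, and $(I-Q)Z=I-\1\pi$. Put $G=-ZD^{-1}$. Its inverse $-D(I-Q+\1\pi)$ is symmetric by reversibility, so $G$ is symmetric. Moreover,
\begin{equation}\label{eq:G}
v_aG=\delta_a/\pi_a-\1^{\mathsf T},\qquad\text{and hence}\qquad v_aGv_a^{\mathsf T}=-1/\pi_a .
\end{equation}
The quantity $V_t=x_tGx_t^{\mathsf T}$ is bounded. By \eqref{eq:step} and \eqref{eq:G},
\[
V_t-V_{t-1}=2\epsilon_t\Big(\frac{y_t}{\pi_a}-1\Big)-\frac{\epsilon_t^2}{\pi_a}=\frac{y_t^2-z_t^2}{\pi_a}-2\epsilon_t .
\]
At most one run is started and not finished, so $\sum_t\epsilon_t=H+O(1)$. Summing over $t$ gives
\begin{equation}\label{eq:tele}
\sum_a\frac1{\pi_a}\sum_{t:R_t=a}(y_t^2-z_t^2)=2H+O(1).
\end{equation}

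Fix $a$, and index $y$ and $z$ by the occurrences $j=1,\dots,P_a$ of $a$, with $z_0=0$. A run of length $\ell$ that starts at occurrence $i$ uses the occurrences $i,\dots,i+\ell-1$. Given that it starts there, its length has law $p^a$. Hence
\[
z_{j-1}=\sum_{i<j}K^a(j-i)f^a_i,\qquad y_j=f^a_j+z_{j-1}.
\]
It follows that $y_j^2-z_{j-1}^2=(f^a_j)^2+2f^a_j\sum_{i<j}K^a(j-i)f^a_i$. Summing over $j$,
\[
\sum_j(y_j^2-z_j^2)=\langle f^a,K^af^a\rangle-z_{P_a}^2 .
\]
Together with \eqref{eq:tele}, this proves the first identity.

For the second, sum \eqref{eq:step} over $t$, multiply by $G$, and read coordinate $a$. By \eqref{eq:G}, we obtain $\pi_a^{-1}\sum_{t:R_t=a}\epsilon_t-\sum_t\epsilon_t=O(1)$. Finally, $\sum_{t:R_t=a}\epsilon_t$ is within $1$ of $F_a$.
\end{IEEEproof}

We next compare finite sequences with profiles. For a law $p$, put $\kappa=\sum_j|j|K(j)<\infty$ and $\Psi(f)=\langle f,Kf\rangle-2\sum_jf_j$.

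\begin{lemma}\label{lem:window}
Let $P\geq1$ and $\eta=\eta(p)$.
\begin{enumerate}
\item Every $f:\{1,\dots,P\}\to[0,1]$ with sum $F$ satisfies $\langle f,Kf\rangle+\kappa\geq\eta F^2/P$.
\item Some $f:\{1,\dots,P\}\to[0,\infty)$ has $\Psi(f)\leq-P/\eta$.
\item Some profile of period $P$ has energy at most $\eta+\kappa\eta^2/P$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $f$ be as in the first part, with $F>0$. Extend it periodically and multiply by $P/F$ to get a profile $\tilde f$. At most $|t|$ pairs $(i,j)$ with $j-i=t$ have $i$ inside $\{1,\dots,P\}$ and $j$ outside. Thus
\begin{equation}\label{eq:per}
\cE(\tilde f)\leq\frac P{F^2}\big(\langle f,Kf\rangle+\kappa\big),
\end{equation}
which proves the first part.

Next, let $g$ be any profile, and restrict $g/\cE(g)$ to a window of length $P$ at a uniformly random position. Since $K\geq0$, the mean of $\Psi$ is at most $P/\cE(g)-2P/\cE(g)$. The minimum of $\Psi$ over nonnegative functions on $\{1,\dots,P\}$ exists, and is therefore at most $-P/\eta$.

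A minimizer $f$ satisfies $\sum_jK(i-j)f_j=1$ whenever $f_i>0$. Hence $f\leq1$ and $\langle f,Kf\rangle=F=-\Psi(f)\geq P/\eta$. The third part now follows from \eqref{eq:per}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{th:cost}]
Let $\eta_a=\eta(p^a)$ and $\Gamma=\sum_a\sqrt{\pi_a\eta_a}$. The $f^a_j$ are probabilities, so Lemma~\ref{lem:window} applies to them. By the Cauchy--Schwarz inequality and \eqref{eq:cons},
\[
\Big(\sum_aF_a\sqrt{\eta_a/\pi_a}\Big)^2\leq\Big(\sum_aP_a\Big)\sum_{a:P_a>0}\frac{\eta_aF_a^2}{\pi_aP_a}\leq T\big(2H+O(1)\big).
\]
By \eqref{eq:cons} again, the left side is $(\Gamma H+O(1))^2$. Hence $H\leq2T/\Gamma^2+O(1)$ for every $R$, and Lemma~\ref{lem:h} gives \eqref{eq:sqrt}. For a symmetric source, $\Gamma^2=r\eta(p)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:cost}: Turning a Profile into a Reference}

Let $f$ be a profile of period $P$. Define real numbers $t_j$, $j\in\Z$, by $t_0=0$ and $t_j-t_{j-1}=f_j$, so that $t_{j+P}=t_j+P$. Place a copy of the letter $a$ at time $t_j+aP/r$, for every $j\in\Z$ and $a\in[r]$. The reference lists the copies with positive times in increasing order, with ties broken arbitrarily. At most $r(t+P)$ copies have times in $(0,t]$.

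If a run is completed at time $t$, we print the next one using the earliest copies of its letter whose times are strictly greater than $t$. Let $\varphi(t)$ be the expected time that this takes when the letter is $0$. For $t\in[t_{j-1},t_j)$,
\[
\varphi(t)=t_j-t+\sum_{i\geq1}K(i)f_{j+i}.
\]
The function $\varphi$ is nonnegative and $P$-periodic, and its mean is
\[
\frac1P\sum_{j=1}^P\Big(\frac{f_j^2}2+f_j\sum_{i\geq1}K(i)f_{j+i}\Big)=\frac{\cE(f)}2 .
\]
Also, $t+\varphi(t)$ is nondecreasing. So $\varphi(t)$ exceeds the average of $\varphi$ over $[t,t+P/r]$ by at most $P/(2r)$, and for every $t$,
\[
\sum_{b\in[r]}\varphi(t-bP/r)\leq\frac{r\cE(f)+P}2 .
\]
The next letter is uniform over $r-1$ values of $b$. Whatever the past, a run therefore takes expected time at most $(r\cE(f)+P)/(2(r-1))$. By Lemma~\ref{lem:h},
\[
\gamma\leq\frac{r\,(r\cE(f)+P)}{2(r-1)} .
\]
Taking $P=\lceil\sqrt r\rceil$ and the profile of Lemma~\ref{lem:window}(3) gives the upper bound in \eqref{eq:two}. This completes the proof of Theorem~\ref{th:cost}.

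\section{Proof of Theorem~\ref{th:block}}\label{sec:proof2}

Let $E_*=\min_LE_L$. For the first two parts it suffices, by \eqref{eq:two} and Lemma~\ref{lem:blockcost}, to prove that $\eta(p)\geq E_*$. We turn this into a finite minimization and bound the minimum one gap at a time. The third part is a direct computation.

\subsection{Structure of a Minimizer}

Suppose that $p$ is supported on $\{d,d+1,\dots\}$, so that $K(j)=1$ for $|j|<d$. For $f:\{1,\dots,P\}\to[0,\infty)$, let $\operatorname{diam}f$ be the diameter of its support (zero if $f=0$), and put
\[
\Phi(f)=\Psi(f)+\frac{\operatorname{diam}f}{E_*}.
\]
Lemma~\ref{lem:window}(2) gives $\min\Phi\leq P/E_*-P/\eta(p)$. It is therefore enough to show that $\min\Phi\geq-O(1)$, uniformly in $P$.

The minimum is attained, because $\Phi$ is lower semicontinuous and coercive. It is negative, because a single unit mass has $\Phi=-1$. Choose a minimizer $f$ with the smallest support. Let its support be $x_1<\dots<x_J$, with masses $m_i=f(x_i)$ and gaps $g_i=x_{i+1}-x_i$.

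\begin{lemma}\label{lem:min}
We have $g_i\geq d$ for all $i<J$. Also $\sum_jK(x_i-x_j)m_j=1$, and so $m_i\leq1$, for all $i$.
\end{lemma}

\begin{IEEEproof}
If $g_i<d$, then $K(g_i)=K(0)$, so $\Psi$ is an affine function of the mass moved from $x_i$ to $x_{i+1}$. We can then empty one of the two points without increasing $\Phi$, contrary to the choice of $f$. The second claim is $\partial\Psi/\partial m_i=0$.
\end{IEEEproof}

In both cases below we find numbers $s_i$ such that
\begin{equation}\label{eq:goal}
\langle f,Kf\rangle\geq\sum_{i<J}\frac{E_*s_i^2}{g_i}-O(1),\qquad\sum_{i\leq J}m_i\leq\sum_{i<J}s_i+O(1).
\end{equation}
This suffices, since $E_*s^2/g-2s+g/E_*\geq0$ for every real $s$.

\subsection{Run Lengths Between $d$ and $2d$}

Here $K(j)=0$ for $|j|\geq2d$. Hence $E_g=g(1+2K(g))$ for $g\geq d$, and $E_{2d}=2d$. Put $k_i=\min(K(g_i),\frac12)$. Then
\[
g_i(1+2k_i)=\min(E_{g_i},2g_i)\geq E_* .
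\]
Let $s_i=(m_i+m_{i+1})/2$ and $\delta_i=(m_i-m_{i+1})/2$. As the masses are nonnegative,
\[
\langle f,Kf\rangle\geq\sum_{i<J}\Big(\frac{m_i^2+m_{i+1}^2}2+2k_im_im_{i+1}\Big)=\sum_{i<J}\Big((1+2k_i)s_i^2+(1-2k_i)\delta_i^2\Big).
\]
Since $1-2k_i\geq0$ and $\sum_im_i\leq\sum_is_i+1$, we obtain \eqref{eq:goal}. This proves the first part.

\subsection{Run Lengths at Least $d$}

Let $\Lambda=\{d,d+1,\dots\}$ and $r\geq3$. The case $d=1$ follows from Corollary~\ref{cor:main}, so assume $d\geq2$. Put
\[
q=1/\lambda,\qquad c=q^{1-d},\qquad\xi=1/q-1 .
\]
By \eqref{eq:parry}, $(r-1)q^d=1-q$. Consequently,
\[
c\,\xi=r-1,\qquad E_1=2d-1+2/\xi,\qquad K(j)=cq^{|j|}\ \text{ for }|j|\geq d-1 .
\]
Define $a_i=\sum_{j<i}m_jq^{x_i-x_j}$ and $b_i=\sum_{j>i}m_jq^{x_j-x_i}$. Lemma~\ref{lem:min} becomes
\begin{equation}\label{eq:kkt}
m_i+c(a_i+b_i)=1 .
\end{equation}
We share the mass $m_i$ between its two gaps. Let
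\[
\alpha_i=m_i+a_i-b_i,\qquad\beta_i=m_i-a_i+b_i,\qquad V_i=m_i+a_i+b_i .
\]
Then $m_i=(\alpha_i+\beta_i)/2$, and $|\alpha_i|,|\beta_i|\leq V_i\leq1$ by \eqref{eq:kkt}. Since $m_i^2\leq(\alpha_i^2+\beta_i^2)/2$,
\begin{equation}\label{eq:split}
\langle f,Kf\rangle=\sum_i\big(c\,m_iV_i-(c-1)m_i^2\big)\geq\sum_i\Big(\frac c2(\alpha_i+\beta_i)V_i-\frac{c-1}2(\alpha_i^2+\beta_i^2)\Big).
\end{equation}
Assign the terms containing $\alpha_i$ and $\beta_{i+1}$ to the $i$th gap, and call their sum $C_i$. The remaining terms, which contain $\beta_1$ and $\alpha_J$, are $O(1)$.

Fix $i<J$ and write $w=q^{g_i}$, $u=m_i+a_i$ and $v=m_{i+1}+b_{i+1}$. Then $a_{i+1}=wu$ and $b_i=wv$, so
\[
\alpha_i=u-wv,\quad V_i=u+wv,\quad\beta_{i+1}=v-wu,\quad V_{i+1}=v+wu .
\]
Put
\[
s_i=\frac{\alpha_i+\beta_{i+1}}2=\frac{(1-w)(u+v)}2,\qquad\delta_i=\frac{\alpha_i-\beta_{i+1}}2=\frac{(1+w)(u-v)}2 .
\]
The second condition in \eqref{eq:goal} holds, and
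\[
C_i=\frac c2(1-w^2)(u^2+v^2)-(c-1)(s_i^2+\delta_i^2)=\sigma_i^+s_i^2+\sigma_i^-\delta_i^2,
\]
where
\[
\sigma_i^+=1+\frac{2cw}{1-w},\qquad\sigma_i^-=1-\frac{2cw}{1+w}.
\]
Summing geometric series shows that $g_i\sigma_i^+=E_{g_i}$ and $g_i(\sigma_i^++\sigma_i^-)=E_{2g_i}$. Therefore
\begin{equation}\label{eq:cell}
C_i\geq E_*s_i^2/g_i\qquad\text{if }\ \sigma_i^-\geq0\ \text{ or }\ |\delta_i|\leq s_i .
\end{equation}
In all cases $C_i\geq E_*s_i^2/g_i-1$, because $\sigma_i^-\geq-1$ and $|\delta_i|\leq1$.

If every $\sigma_i^-$ is nonnegative, then \eqref{eq:split} and \eqref{eq:cell} give \eqref{eq:goal}. Otherwise, the next lemma shows that $|\delta_i|\leq s_i$ for all gaps except the first and the last, and \eqref{eq:goal} follows again.

\begin{lemma}\label{lem:signs}
If $\sigma_j^-<0$ for some $j$, then $\alpha_i\geq0$ for all $i>1$ and $\beta_i\geq0$ for all $i<J$.
\end{lemma}

\begin{IEEEproof}
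We first bound $E_*$. As $q^{g_j}\leq q^d=q/c$, the hypothesis gives $(2c-1)q>c$, that is, $\xi<1-1/c$. With $c\,\xi=r-1$, this yields $c>r\geq3$. If $d\leq3$, we would have $c\leq(1+\xi)^2<(2-1/c)^2$. This is impossible, since $c^3-(2c-1)^2=(c-1)(c^2-3c+1)>0$. Hence $d\geq4$.

Bernoulli's inequality now gives $c^{1/3}=(1+\xi)^{(d-1)/3}\geq1+(d-1)\xi/3$. Also $4d-2\leq\frac{14}3(d-1)$. Thus
\begin{equation}\label{eq:upper}
2\xi E_*\leq2\xi E_1=(4d-2)\xi+4\leq14c^{1/3}-10<3c+2-\frac1c .
\end{equation}
The last inequality holds at $c=3$, where it reads $10.19\ldots<10.66\ldots$. For $c\geq3$, its left side has derivative less than $3$ and its right side has derivative greater than $3$.

Let $i>1$, and put $B=m_i+b_i$. Move the masses at $x_i,\dots,x_J$ one step to the left. The diameter drops by one. All distances across the gap remain at least $d-1$, so the interaction $2c\,a_iB$ across it is multiplied by $1/q$. By the minimality of $f$,
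\begin{equation}\label{eq:pressure}
2c\,\xi\,a_iB\geq1/E_* .
\end{equation}
Suppose that $\alpha_i<0$, that is, $m_i<(B-a_i)/2$. Then \eqref{eq:kkt} gives
\[
1=c(a_i+B)-(c-1)m_i\geq\frac{(3c-1)a_i+(c+1)B}2\geq\sqrt{(3c-1)(c+1)\,a_iB}.
\]
Combined with \eqref{eq:pressure}, this gives $2\xi E_*\geq(3c-1)(c+1)/c=3c+2-1/c$, which contradicts \eqref{eq:upper}. The claim about $\beta_i$ is the mirror image.
\end{IEEEproof}

This proves the second part.

\subsection{Intervals of Run Lengths}

If $d=1$, the law \eqref{eq:parry} is nonincreasing and Corollary~\ref{cor:main} applies. Let $d\geq2$. Summation by parts gives $K(x)=\sum_{j\geq1}(p_j-p_{j+1})(j-|x|)_+$. Write $\rho_j=j\bmod L$. Counting the pairs in $\{1,\dots,j\}^2$ that are congruent modulo $L$, we find
\[
L\sum_{m\in\Z}(j-|mL|)_+=j^2+\rho_j(L-\rho_j).
\]
Therefore
\[
E_L-E_1=\sum_{j\geq1}(p_j-p_{j+1})\,\rho_j(L-\rho_j).
\]
Take $L=2(d-1)$. The terms with $j<d-1$ vanish, and the term $j=d-1$ equals $-p_dL^2/4$. The coefficients with $j\geq d$ are nonnegative and sum to $p_d$, and $\rho_j(L-\rho_j)\leq L^2/4$. For $j=d$ the coefficient is positive and $\rho_d\neq L/2$. Hence $E_L<E_1$, and by Lemma~\ref{lem:blockcost} the cyclic reference is not optimal. This completes the proof of Theorem~\ref{th:block}.

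\begin{example}[No block reference is optimal]\label{ex:25}
Let $r=2$ and $\Lambda=\{2,3,4,5\}$. Then $1/\lambda\approx0.65182$, $\alpha=K(2)\approx0.5751$ and $\beta=K(3)\approx0.2982$. The values $E_1,\dots,E_4$ are approximately $4.982$, $4.771$, $4.789$ and $4.941$, and $E_L\geq5$ for $L\geq5$.

Consider the reference $\overline{00\,11\,000\,111}$. From one run to the next, the starting block advances by three with probability $\alpha$ if it has length two, and with probability $\beta$ if it has length three. Otherwise it advances by one. Put $\epsilon=1-\alpha-\beta$. In the stationary distribution of this four-state chain, the two short blocks have total probability $\frac12\big(1+\epsilon(\alpha-\beta)/(1+\epsilon^2)\big)$. Four blocks take ten cycles, so
\[
\gamma\leq\frac52\Big(1+\alpha+\beta+\frac{\epsilon(\alpha-\beta)^2}{1+\epsilon^2}\Big)\approx4.707<\min_LE_L .
\]
\end{example}

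\section{Conclusion and Outlook}\label{sec:concl}

For symmetric run sources, the cyclic reference is optimal over all alphabets exactly when the tail of the run length is positive definite. More generally, a conservation law bounds the cost of every reference by a one-dimensional ground-state energy. The bound is asymptotically tight for large alphabets, and it is attained in the cases covered by Theorem~\ref{th:main} and by the first two parts of Theorem~\ref{th:block}.

Several questions remain. At a fixed alphabet size we have shown only that the criterion is sufficient, and an exact criterion for $r=4$ is open. In particular, we do not know whether the cyclic reference can be optimal for $\mu_\Lambda$ when $r\geq3$ and $1\notin\Lambda$. We also do not know the optimal reference for the intervals $\{d,\dots,k\}$ with $d\geq2$ and $2d<k<\infty$. Example~\ref{ex:25} shows that it need not be a block reference when $r=2$.

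\end{document}
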